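\documentclass[12pt]{article}
\usepackage{array,natbib,amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf Minimax Estimation of Variance Function}
\vspace{2pt}
\centerline{\large\bf for Integral Functionals of Brownian Curves}
\vspace{.55cm}

\begin{quotation}
\noindent {\it Abstract:}
We consider regression on a $d$-dimensional Brownian curve $X$, with unknown mean $\int f(X(t))dt$ and unknown variance $\int g(X(t))dt$. The observations are independent, $f$ and $g$ are periodic with known H\"older exponents, the curve starts uniformly over one period, and the errors have a bounded conditional fourth moment. For Brownian curves, the known error bound for kernel smoothing of squared residuals is logarithmic in the sample size $n$. We show that the variance function can be estimated at a power of $n$, and we find the best power. Upper and lower bounds match up to constants, for integrated loss and for pointwise loss at the least favourable curves. There are three regimes, and in the third our estimator removes the mean by comparing the past and the future of a single curve. For constant variance and bounded measurable $f$, the minimax rate is $n^{-1/2}$ for $d\le4$, $n^{-4/(d+4)}$ for $4\le d\le 8$, and $n^{-1/3}$ for every fixed $d\ge8$. If $f$ may also depend on time, this rate becomes $n^{-4/(d+6)}$ for $d\ge3$, up to a logarithmic factor.
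\end{quotation}

\section{Introduction}

Regression on a curve can be approached with or without structural assumptions. The kernel methods of \cite{ferraty06} ask only for H\"older continuity in a semi-metric. The price of this generality is slow convergence, as the lower bounds of \cite{mas12} and \cite{meister16} show. An alternative is to take the regression function to be a time integral of a function of the curve \citep{muller13,mclean14}. For that model, \cite{wang15} expressed the minimax prediction rate through the eigenvalues of an associated kernel. For Brownian covariates, \cite{bertin21} worked instead with the Wiener chaos expansion. These results concern the mean.

The heteroscedastic version of the problem is
\begin{equation}\label{model}
Y_i=m(X_i)+\sqrt{v(X_i)}\,\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $v$ is the target and $m$ is unknown. \cite{lian08} estimated $v$ by kernel smoothing of squared residuals. For independent data and H\"older exponents $\alpha$ for $m$ and $\beta$ for $v$, the error bound given there is
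\begin{equation}\label{lian}
h_m^{2\alpha}+\frac{\log n}{n\phi_m(h_m)}+h_v^\beta+\sqrt{\frac{\log n}{n\phi_v(h_v)}},
\end{equation}
with bandwidths $h_m,h_v$ and small ball probabilities $\phi_m,\phi_v$. For Brownian motion and the $L_2$ distance we have $\phi_v(h)\le\exp(-ch^{-2})$ for small $h$ \citep{li01}, so (\ref{lian}) is at least of order $(\log n)^{-\beta/2}$. However, in all three simulation examples of that article, $m$ and $v$ are time integrals, and in two of them the curves are Brownian. The first example has $v(x)=\int|\cos x(t)|dt$. We ask how far (\ref{lian}) can be improved for functions of this kind, and what an unknown mean then costs.

For finite dimensional covariates this cost has been studied at length. \cite{hall89} analyzed the residual-based estimator, and \cite{wang08} and \cite{cai09} found the minimax rates for a fixed grid. For a random design on an interval, \cite{shen20} obtained the rate
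\begin{equation}\label{shen}
\max\{n^{-\beta/(2\beta+1)},\ n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}\}.
\end{equation}
For constant variance and a random design in $d$ dimensions, the minimax rate when $\alpha\le1$ is $\max\{n^{-1/2},n^{-4\alpha/(4\alpha+d)}\}$ \citep{robins08,aronow26}. The case $\alpha>1$ with a rough design density is treated by \cite{aronow26} and \cite{dobriban26}. In all of this work, the mean is separated from the noise by comparing different observations, and for fixed $\alpha$ the exponent tends to zero as $d$ grows.

We find the exact minimax rates when $m$ and $v$ are integrals of periodic functions along a $d$-dimensional Brownian curve with a uniform starting point. Two features distinguish this problem. First, integration along the curve is worth one derivative, and for $d\le4$ a bounded measurable integrand in the mean costs nothing. Second, the past and the future of one curve behave like two independent curves that meet. The size of the mean can therefore be read from single observations, and in high dimension this is better than comparing different ones. Section 2 describes the estimator and states the results. Section 3 gives examples, including a construction showing that the second feature is lost when the integrand may depend on time. All proofs are in the appendix.

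\section{Minimax Functional Variance Estimation}

The pairs $(X_i,Y_i)$ in (\ref{model}) are independent and identically distributed. We assume that
\begin{equation}\label{assum:X}
X(t)=U+W(t),\qquad 0\le t\le1,
\end{equation}
where $W$ is a standard Brownian motion in $\mathbb R^d$ and $U$ is independent of $W$ and uniform on $[0,2\pi)^d$. We identify periodic functions with functions on $\mathbb T=\mathbb R^d/(2\pi\mathbb Z)^d$, and for such a function $w$ we write $Aw(x)=\int_0^1w(x(t))dt$.

Let $\|w\|_{(0)}$ be the supremum norm of a Borel function $w$. For $a>0$, let $\|w\|_{(a)}$ be the H\"older norm: the sum of the supremum norms of the derivatives up to order $\lceil a\rceil-1$ and of the H\"older constants, with exponent $a-\lceil a\rceil+1$, of the highest ones. Fix $\alpha\ge0$, $\beta>0$ and $M\ge3$. We assume that
\begin{equation}\label{assum:f}
m=Af,\quad v=Ag,\quad \|f\|_{(\alpha)}\le M,\quad \|g\|_{(\beta)}\le M,\quad g\ge0,
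\end{equation}
\begin{equation}\label{assum:e}
E(\epsilon|X)=0,\quad E(\epsilon^2|X)=1,\quad E(\epsilon^4|X)\le M.
\end{equation}
Let $\mathcal P(\alpha,\beta)$ be the set of distributions satisfying (\ref{assum:X})--(\ref{assum:e}), and let $\mathcal P(\alpha)$ be the subset in which $g$ is a constant $\sigma^2$. When $0<\alpha,\beta\le1$, condition (\ref{assum:f}) implies the H\"older conditions of \cite{lian08} for the $L_2$ distance.

We need some notation. For a functional $Z$ of the curve, $\|Z\|^2=E|Z(X)|^2$. Integrals and $L_2$ norms $\|\cdot\|_2$ on $\mathbb T$ refer to the uniform probability measure. For $\xi\in\mathbb Z^d$, set
\[
e_\xi(y)=e^{\mathrm i\xi\cdot y},\quad [w]_\xi=\int_{\mathbb T}we_{-\xi},\quad \lambda_\xi=|\xi|^2/2,\quad A_\xi=Ae_\xi,\quad c_\xi=\|A_\xi\|^2.
\]
Fix a smooth even function $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$.

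The estimator has bandwidths $h$ and $k$, which play the roles of $h_v$ and $h_m$. For $|\zeta|\le2/h$, we estimate $[g]_\zeta$ by
\begin{equation}\label{est}
\hat g_\zeta=\frac1n\sum_{i}\Omega_\zeta(X_i)Y_i^2-\frac1{n(n-1)}\sum_{i\ne j}T_\zeta(X_i,X_j)Y_iY_j,
\end{equation}
where, with $\chi_\xi=1-\varphi(\xi/R)$,
\[
T_\zeta(x,x')=\sum_{\xi+\xi'=\zeta}(1-\chi_\xi\chi_{\xi'})\,E(\Omega_\zeta A_\xi A_{\xi'})\,\frac{A_{-\xi}(x)A_{-\xi'}(x')}{c_\xi c_{\xi'}}.
\]
The weight $\Omega_\zeta$ and the cutoff $R$ are specified below. The second term of (\ref{est}) removes the frequencies of $f$ below $R$ without bias. This is the familiar U-statistic device for quadratic functionals \citep{bickel88,laurent96,robins08}.

There are two choices of weight. Fix a smooth function $\theta$ supported in $(1/3,2/3)$ with $\int\theta=1$. The first weight is $\Psi_0=1$ and
\[
\Psi_\zeta=\frac{\lambda_\zeta}2\int\left\{\theta(r)-\lambda_\zeta^{-2}\theta''(r)\right\}e_{-\zeta}(X(r))\,dr,\qquad\zeta\ne0.
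\]
The second uses the past and the future at time $r$, namely $B_r^\pm(t)=X(r\pm t)-X(r)$. Fix an integer $p>\alpha+1$. Let $\kappa$ be a smooth function that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$, with $\int_0^1t^j\kappa(t)dt=0$ for $0\le j\le p$. Put $\ell=n^{-2/(d+1)}$ and $K(t)=\kappa(t/\ell)-\kappa(t/k^2)$. For a Brownian motion $B$, define
\[
F(B)=\int K'(t)\,dB(t),\qquad G(B)=\frac12\int\frac{(tK(t))'}{t}\,B(t)\cdot dB(t).
\]
These are Gaussian integration by parts weights, of the kind used in \cite{fournie99}. Since $K$ is smooth with compact support in $(0,\infty)$, both can be rewritten as ordinary integrals of the path. With $b_0=-2$ and $b_\zeta=|\zeta|^2$ for $\zeta\neq0$, let
\[
\Xi_\zeta=\frac12\int\theta(r)e_{-\zeta}(X(r))\left\{F(B_r^-)\cdot F(B_r^+)+b_\zeta G(B_r^-)G(B_r^+)\right\}dr.
\]
The definition of (\ref{est}) is completed by
\begin{align}
\Omega_\zeta&=\Psi_\zeta, & R&=\max\{n^{1/d},1/k\}, &&\mbox{if }nk^{d-2}\ge1,\label{caseA}\\
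\Omega_\zeta&=\Psi_\zeta-\Xi_\zeta, & R&=n^{1/d}, &&\mbox{if }nk^{d-2}<1.\label{caseB}
\end{align}

To state the main result, put $s=\alpha+1$ and $\rho=\beta/(2s)$, and define
\[
N_0=2\beta+d+2,\qquad N_1=\beta+d(1+\rho)/2,\qquad N_2=2\beta+d+2\rho,
\]
\[
N=\max\{N_0,\ \min(N_1,N_2)\}.
\]
All statements are for sufficiently large $n$, constants depend only on $d,\alpha,\beta,M$, and infima are over all estimators.

\begin{theorem}\label{thm:1}
Under conditions (\ref{assum:X})--(\ref{assum:e}), for every $d\ge1$, $\alpha\ge0$ and $\beta>0$,
\[
\inf_{\hat v}\sup_{\mathcal P(\alpha,\beta)}\left(E\|\hat v-v\|^2\right)^{1/2}\asymp n^{-(\beta+1)/N}.
\]
For every continuous curve $x$,
\[
\inf_{\hat v}\sup_{\mathcal P(\alpha,\beta)}\left(E|\hat v(x)-v(x)|^2\right)^{1/2}\le Cn^{-\beta/N},
\]
and the left side is at least $cn^{-\beta/N}$ when $x$ is constant. Both lower bounds hold with standard normal errors independent of $X$.
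\end{theorem}

\begin{corollary}\label{cor:1}
In Theorem \ref{thm:1},
\[
N=\begin{cases}
N_0,& s\ge d\beta/(4\beta+2d+8),\\
N_1,& (d-4)\beta/(4\beta+2d)\le s<d\beta/(4\beta+2d+8),\\
N_2,& s<(d-4)\beta/(4\beta+2d).
\end{cases}
\]
The integrated rate, and the rate at a constant curve, are those for a known mean exactly in the first case. That case covers every $\alpha\ge0$ if $d\le4$ or $\beta\le2$.
\end{corollary}

\begin{remark}
In the second regime the pointwise exponent is $4s\beta/(4s\beta+2sd+\beta d)$. This is the $d$-dimensional form of the second exponent in (\ref{shen}), with $\alpha$ replaced by $\alpha+1$. In the third regime, which requires $d\ge9$, the rate is strictly faster than that formula predicts. Indeed $N-N_0\le\max(2\rho-2,0)$, so the loss in $N$ caused by the mean is bounded in $d$.
\end{remark}

The third regime is easiest to see when the variance is constant.

\begin{theorem}\label{thm:2}
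Under conditions (\ref{assum:X})--(\ref{assum:e}) with $g=\sigma^2$,
\[
\inf_{\hat\sigma^2}\sup_{\mathcal P(\alpha)}\left(E|\hat\sigma^2-\sigma^2|^2\right)^{1/2}\asymp n^{-\gamma},\qquad
\gamma=\begin{cases}
1/2,& d\le4s,\\
4s/(4s+d),& 4s\le d\le4s+4,\\
s/(2s+1),& d\ge4s+4.
\end{cases}
\]
The lower bound holds with standard normal errors independent of $X$.
\end{theorem}

\begin{remark}
As in \cite{wang08} and \cite{shen20}, our lower bounds hide part of the variance in a random mean. In finite dimensions, the variance of the random mean at each covariate value can be prescribed exactly. Here it depends on how often the curve revisits the same places, as for a random walk in random scenery \citep{kesten79}. It is therefore only approximately of the form $Ag$. Lemma \ref{lem:mimic} bounds the discrepancy, and $\Xi_\zeta$ detects it at the same order. This is the source of $N_2$ and of the exponent $s/(2s+1)$.
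\end{remark}

\section{Examples}

\subsection{Bounded Integrands in the Mean}

The integrand $g=|\cos|$ in the first example of \cite{lian08} has $d=1$ and $\beta=1$. Take the time interval and starting law of (\ref{assum:X}) in place of those used there. Theorem \ref{thm:1} then gives the rate $n^{-2/5}$ in integrated loss and $n^{-1/5}$ at every curve, for any bounded measurable $f$. By comparison, (\ref{lian}) with the $L_2$ distance is at least of order $(\log n)^{-1/2}$. Table \ref{tab} lists further cases. The row $\beta=8$ is in the second regime at $d=8$ and in the third at $d=12$ and $d=20$.

\begin{table}[h]
\caption{Minimax exponents for $\alpha=0$. The first two rows refer to integrated loss. The last row holds up to a logarithmic factor when $d\ge3$.}\label{tab}
\centering
\begin{tabular}{@{}lccccccc}\hline
Dimension $d$ & 1 & 2 & 4 & 6 & 8 & 12 & 20\\\hline
$\beta=1$ & 2/5 & 1/3 & 1/4 & 1/5 & 1/6 & 1/8 & 1/12\\
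$\beta=8$ & 9/19 & 9/20 & 9/22 & 3/8 & 9/28 & 1/4 & 9/44\\
constant $v$ & 1/2 & 1/2 & 1/2 & 2/5 & 1/3 & 1/3 & 1/3\\
constant $v$, $f=f(t,y)$ & 1/2 & 1/2 & 2/5 & 1/3 & 2/7 & 2/9 & 2/13\\\hline
\end{tabular}
\end{table}

\subsection{Integrands That Depend on Time}

In the second example of \cite{lian08} the integrands also depend on $t$. Let $\mathcal P^*$ be defined like $\mathcal P(0)$, except that $m(x)=\int_0^1f(t,x(t))dt$ for a Borel function $f$ on $[0,1]\times\mathbb T$ with $|f|\le M$. The next result shows that the floor $1/3$ in the exponent then disappears.

\begin{theorem}\label{thm:3}
The minimax root mean squared error for $\sigma^2$ over $\mathcal P^*$ is of order $n^{-1/2}$ if $d\le2$. If $d\ge3$, it lies between
\[
c\,n^{-4/(d+6)}(\log n)^{-(d+2)/(d+6)}\qquad\mbox{and}\qquad C\,n^{-4/(d+6)}.
\]
\end{theorem}

The lower bound uses two random means whose variances differ by exactly the same constant along every curve that does not move too fast.

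\section{Conclusion}

For periodic integral functionals of a Brownian curve with a uniform starting point, the logarithmic bound (\ref{lian}) can be improved to the powers in Theorem \ref{thm:1}, and no further in integrated loss or uniformly over curves. The mean has no effect on these rates in dimension at most four, and in high dimension its effect is limited by information carried within single curves. Our estimators use the law of $X$ and the exponents $\alpha$ and $\beta$. We have not determined the pointwise rate at a given nonconstant curve, which may be faster, or the logarithmic factor in Theorem \ref{thm:3}.

\section*{Appendix}

Let $L=-\Delta/2$, and let $P_t=e^{-tL}$ be the heat semigroup on $\mathbb T$, so that $Le_\xi=\lambda_\xi e_\xi$. Put $S_Rw=\sum_\xi\varphi(\xi/R)[w]_\xi e_\xi$. We use the standard bounds
\begin{equation}\label{jackson}
\|S_Rw\|_\infty\le C\|w\|_\infty,\qquad\|w-S_Rw\|_\infty\le CR^{-a}\|w\|_{(a)}.
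\end{equation}
We also use Bernstein's inequalities. If $w$ has spectrum in $|\xi|\le4R$, its derivatives of order $j$ are bounded by $CR^j\|w\|_\infty$. If the spectrum lies in $R\le|\xi|\le4R$, then also $\|L^{-1}w\|_\infty\le CR^{-2}\|w\|_\infty$. Each of these facts follows by writing the Fourier multiplier as convolution with a rescaled Schwartz function.

We say that a functional has \emph{frequency} $\xi$ if it is $e_\xi(U)$ times a functional of $W$. Frequencies add under multiplication, and an integrable functional of nonzero frequency has mean zero. Note that $A_\xi$ has frequency $\xi$, while $\Psi_\zeta$ and $\Xi_\zeta$ have frequency $-\zeta$.

\begin{lemma}\label{lem:basic}
(i) We have $c_0=1$ and $c_\xi=2/\lambda_\xi-2(1-e^{-\lambda_\xi})/\lambda_\xi^2$ for $\xi\ne0$. Hence $c_\xi\asymp(1+|\xi|^2)^{-1}$. Moreover, $\|Aw\|^2=\sum_\xi c_\xi|[w]_\xi|^2$ and $E|A_\xi|^4\le Cc_\xi^2$.

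(ii) If $\mathbb T$ is divided into cubes of side $k$ and $w$ integrates to zero over each, then $\|Aw\|\le Ck\|w\|_2$.

(iii) For smooth $w\ne0$, $\|Aw\|\ge c\|w\|_2^2/(\|w\|_2+\|\nabla w\|_2)$.

(iv) If $d\ge3$ and $q$ is a cube of side $k\le1$, then $E(A1_q)^2\le Ck^{d+2}$.
\end{lemma}
\textbf{Proof:}
The $A_\xi$ are orthogonal, and $c_\xi=\int_0^1\int_0^1e^{-\lambda_\xi|t-t'|}dtdt'$. For smooth $w$, It\^o's formula gives
\begin{equation}\label{ito}
A(Lw)=w(X(0))-w(X(1))+\int_0^1\nabla w(X(t))\cdot dW(t).
\end{equation}
Taking $w=e_\xi/\lambda_\xi$ and using the Burkholder--Davis--Gundy inequality, we obtain the fourth moment bound. This proves (i).

By (i), $\|Aw\|$ is equivalent to the norm dual to $\|\psi\|_2+\|\nabla\psi\|_2$. Testing against $w$ itself gives (iii). In (ii), Poincar\'e's inequality on each cube gives $|\int w\psi|\le Ck\|w\|_2\|\nabla\psi\|_2$, as required.

Finally, the heat kernel on $\mathbb T$ is at most $Ct^{-d/2}$ for $t\le1$. By the Markov property,
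\[
E(A1_q)^2\le Ck^d\int_0^1\min(1,k^dt^{-d/2})\,dt\le Ck^{d+2}.\qquad\Box
\]

In the next three lemmas, $n^{-1/(d+2)}\le h\le1$, $n^{-1}\le k\le1$ and $|\zeta|\le2/h$. In particular, $|\zeta|=o(n^{1/d})$ uniformly.

\begin{lemma}\label{lem:psi}
We have $\|\Psi_\zeta\|\le C/h$ and $E(\Psi_\zeta Ag)=[g]_\zeta$. If $\xi+\xi'=\zeta$ and $|\xi|,|\xi'|\ge n^{1/d}$, then
\begin{equation}\label{three}
E(\Psi_\zeta A_\xi A_{\xi'})=\frac{b_\zeta-\xi\cdot\xi'}{\lambda_\xi\lambda_{\xi'}}+O\left(e^{-\min(\lambda_\xi,\lambda_{\xi'})/3}\right).
\end{equation}
\end{lemma}
\textbf{Proof:}
For $\zeta=0$ this follows from Lemma \ref{lem:basic}(i). Otherwise write $\mu=\lambda_\zeta\ge1/2$, $\lambda=\lambda_\xi$, $\lambda'=\lambda_{\xi'}$ and $\vartheta=\theta-\theta''/\mu^2$. Then $|\vartheta|\le C$, and integration by parts gives
\begin{equation}\label{kill}
\int\vartheta(r)dr=1,\qquad\int\vartheta(r)e^{\pm\mu r}dr=0.
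\end{equation}
Thus $\|\Psi_\zeta\|^2\le C\mu^2\int_0^1\int_0^1 e^{-\mu|r-r'|}drdr'\le C\mu$, and
\[
E(\Psi_\zeta A_\zeta)=\frac12\int\vartheta(r)\left(2-e^{-\mu r}-e^{-\mu(1-r)}\right)dr=1.
\]
The other frequencies of $g$ do not contribute to $E(\Psi_\zeta Ag)$.

For (\ref{three}), fix $r\in[1/3,2/3]$ and integrate $E\{e_{-\zeta}(X(r))e_\xi(X(t))e_{\xi'}(X(t'))\}$ over $t$ and $t'$. On $t<r<t'$ the integrand is $e^{-\lambda(r-t)-\lambda'(t'-r)}$, and its integral is
\[
(1-e^{-\lambda r})(1-e^{-\lambda'(1-r)})/(\lambda\lambda').
\]
On $r<t<t'$ the integrand is $e^{-\mu(t-r)-\lambda'(t'-t)}$, and its integral is
\[
\frac{1-e^{-\mu(1-r)}}{\mu\lambda'}-\frac{e^{-\mu(1-r)}-e^{-\lambda'(1-r)}}{\lambda'(\lambda'-\mu)}.
\]
Multiply by $\mu\vartheta(r)/2$ and integrate over $r$. By (\ref{kill}) and $\lambda,\lambda'\ge\mu+1$, the results are $\mu/(2\lambda\lambda')$ and $1/(2\lambda')$, up to the error in (\ref{three}). The other orderings follow by exchanging $\xi$ with $\xi'$ and by reversing time. The six contributions add up to $(\mu+\lambda+\lambda')/(\lambda\lambda')$, and $\lambda+\lambda'=\mu-\xi\cdot\xi'$. $\Box$

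\medskip
Let $\kappa_1=-\kappa'$ and $\kappa_2=-(t\kappa(t))''$. Both are supported in $[1/2,1]$. By integration by parts, both have integral one and vanishing moments of orders $1,\ldots,p$. Define
\[
D_i=\int\kappa_i(t)(P_{k^2t}-P_{\ell t})\,dt,\qquad i=1,2.
\]

\begin{lemma}\label{lem:xi}
In case (\ref{caseB}), $\|\Xi_\zeta\|^2\le C(k^{-2}+h^{-2})$ and $E(\Xi_\zeta Ag)=0$. If $w$ is real and bounded, $[w]_0=0$ and $u=L^{-1}w$, then
\begin{equation}\label{self}
E\{\Xi_\zeta(Aw)^2\}=\left[|\nabla D_1u|^2\right]_\zeta+b_\zeta\left[(D_2u)^2\right]_\zeta.
\end{equation}
\end{lemma}
\textbf{Proof:}
In this case $k<n^{-1/d}$, so $k^2<\ell\le1/3$ and $K$ is supported in $[k^2/2,\ell]$. Fix $r\in[1/3,2/3]$, and let $y=X(r)$ modulo $2\pi$. Then $y$, $B_r^-$ and $B_r^+$ are independent, $y$ is uniform, and $B_r^\pm$ are standard Brownian motions.

Split the integral $Aw$ at time $r$ as $A^-+A^+$, where $A^\pm$ is a function of $(y,B_r^\pm)$. Since $F$ and $G$ have mean zero, the integrand of $\Xi_\zeta$ at time $r$ is orthogonal to every bounded function of $(y,B_r^-)$ and to every bounded function of $(y,B_r^+)$. Applied to $g$, this gives $E(\Xi_\zeta Ag)=0$. It also shows that only $2A^-A^+$ contributes to (\ref{self}).

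The It\^o isometry, applied with the martingale $e^{\lambda_\xi t}e_\xi(B(t))$, gives
\[
E\{F(B)e_\xi(B(t))\}=\mathrm i\xi K(t)e^{-\lambda_\xi t},\qquad E\{G(B)e_\xi(B(t))\}=-\lambda_\xi tK(t)e^{-\lambda_\xi t}.
\]
In the second identity we used $E\{B(t)e_\xi(B(t))\}=\mathrm i\xi te^{-\lambda_\xi t}$. For $\lambda>0$,
\[
\int Ke^{-\lambda t}dt=\frac1\lambda\int K'e^{-\lambda t}dt,\qquad
\lambda\int tKe^{-\lambda t}dt=\frac1\lambda\int(tK)''e^{-\lambda t}dt.
\]
Also, $\int K'(t)P_t\,dt=D_1$ and $\int(tK(t))''P_t\,dt=D_2$. Expanding $w$ in its Fourier series, which converges in $L_2$, we find
\[
E\{F(B_r^\pm)A^\pm|y\}=\nabla D_1u(y),\qquad E\{G(B_r^\pm)A^\pm|y\}=-D_2u(y).
\]
Conditional independence given $y$ now yields (\ref{self}).

For the norm, consider $Z_r=e_{-\zeta}(X(r))Z^-(B_r^-)Z^+(B_r^+)$, where $Z^+$ has mean zero and depends only on the path up to time $a$. If $r'>r+a$, conditioning on the curve up to time $r'$ gives $E(Z_r\bar Z_{r'})=0$. Therefore
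\begin{equation}\label{average}
\Big\|\int\theta(r)Z_r\,dr\Big\|^2\le Ca\,E|Z^-|^2\,E|Z^+|^2.
\end{equation}
We have $F=F_\ell-F_{k^2}$, where $F_a=\int a^{-1}\kappa'(t/a)dB(t)$ depends on the path up to time $a$ and $E|F_a|^2=C/a$. Split $F(B_r^+)$ in this way and apply (\ref{average}) to each coordinate. The part of $\Xi_\zeta$ involving $F$ then has squared norm at most $CE|F|^2\le Ck^{-2}$.

Since $|(tK)'|\le C$, we have $EG^2\le C\int_{k^2/2}^\ell dt/t\le C\log n$. By (\ref{average}), the part involving $G$ has squared norm at most $Ch^{-4}\ell\log^2n$. This is at most $Ch^{-2}$, because $h^{-2}\ell\le n^{2/(d+2)-2/(d+1)}$. $\Box$

\begin{lemma}\label{lem:est}
Let $V(h,k)=h^{-2}/n+\min(k^{-d}/n^2,\ k^{-2}/n)$. Under conditions (\ref{assum:X})--(\ref{assum:e}), with sums over $|\zeta|\le2/h$ and for any complex numbers $a_\zeta$,
\begin{eqnarray}
\Big\|\sum_\zeta\varphi(h\zeta)(E\hat g_\zeta-[g]_\zeta)e_\zeta\Big\|_\infty&\le&Ck^{2s},\label{bias}\\
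E\Big|\sum_\zeta a_\zeta(\hat g_\zeta-E\hat g_\zeta)\Big|^2&\le&CV(h,k)\sum_\zeta|a_\zeta|^2.\label{var}
\end{eqnarray}
\end{lemma}
\textbf{Proof:}
Let $w=f-S_Rf$, which is bounded and has coefficients $\chi_\xi[f]_\xi$, and let $u=L^{-1}w$. Since $E(YA_{-\xi})=c_\xi[f]_\xi$, the U-statistic in (\ref{est}) has expectation $E[\Omega_\zeta\{m^2-(Aw)^2\}]$. Here we expand one factor at a time in $L_2$, which is allowed because the other factor is bounded. Lemmas \ref{lem:psi} and \ref{lem:xi} therefore give
\[
E\hat g_\zeta-[g]_\zeta=E\{\Omega_\zeta(Aw)^2\}.
\]
The spectrum of $w$ lies in $|\xi|\ge R\ge n^{1/d}$, and $\sum_\xi|[w]_\xi[w]_{\zeta-\xi}|\le M^2$. So by (\ref{three}),
\begin{equation}\label{psibias}
E\{\Psi_\zeta(Aw)^2\}=\left[|\nabla u|^2\right]_\zeta+b_\zeta[u^2]_\zeta+O(e^{-R^2/6}).
\end{equation}
The remainders contribute at most $Ch^{-d}e^{-R^2/6}\le Cn^{-2s}\le Ck^{2s}$ to (\ref{bias}). Let $\Gamma$ be the Fourier multiplier with symbol $\varphi(h\zeta)b_\zeta$. Then $\Gamma\psi=-\Delta S_{1/h}\psi-2[\psi]_0$, so $\|\Gamma\psi\|_\infty\le Ch^{-2}\|\psi\|_\infty$.

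Put $R_j=2^jR$ and $u_j=L^{-1}(S_{2R_j}-S_{R_j})f$ for $j\ge0$. Then $u=\sum_j u_j$, and $u_j$ has spectrum in $R_j\le|\xi|\le4R_j$. By (\ref{jackson}) and Bernstein's inequalities,
\[
\|u_j\|_\infty\le CR_j^{-s-1},\qquad\|\nabla u_j\|_\infty\le CR_j^{-s}.
\]
In case (\ref{caseA}), the main part of the function in (\ref{bias}) is $S_{1/h}|\nabla u|^2+\Gamma u^2$. It is bounded by $C(R^{-2s}+h^{-2}R^{-2s-2})\le Ck^{2s}$.

In case (\ref{caseB}), by (\ref{self}) and (\ref{psibias}), the main part is
\begin{equation}\label{mainB}
S_{1/h}\{\nabla(u-D_1u)\cdot\nabla(u+D_1u)\}+\Gamma\{(u-D_2u)(u+D_2u)\}.
\end{equation}
We claim that
\begin{equation}\label{block}
\|u_j-D_iu_j\|_\infty\le C\min\{1,(kR_j)^{2p}\}\,\|u_j\|_\infty.
\end{equation}
For $u_j-\int\kappa_i(t)P_{k^2t}u_j\,dt$, this bound follows from the contractivity of $P_t$, Taylor's formula in $t$, the vanishing moments of $\kappa_i$, and $\|L^pu_j\|_\infty\le CR_j^{2p}\|u_j\|_\infty$. For the remaining term, summing Fourier coefficients gives
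\[
\|P_{\ell t}u_j\|_\infty\le CR_j^d\exp(-\ell R_j^2/4)\|u_j\|_\infty,\qquad t\ge1/2.
\]
Since $\ell R_j^2\ge R_j^{2/(d+1)}$ and $R_j\ge n^{1/d}$, the factor on the right is at most $Cn^{-2p}\le Ck^{2p}$. This proves (\ref{block}).

Now expand both products in (\ref{mainB}) into blocks. A product of blocks $j$ and $j'$ with $|j-j'|\ge3$ has spectrum in $|\xi|\ge4R>2/h$, so $S_{1/h}$ and $\Gamma$ annihilate it. Since $h^{-1}\le R_j$ and $p>s$, the remaining products are bounded in total by
\[
C\sum_{j\ge0}R_j^{-2s}\min\{1,(kR_j)^{2p}\}\le Ck^{2s}.
\]
This proves (\ref{bias}).

For (\ref{var}), put $\Omega=\sum a_\zeta\Omega_\zeta$, $T=\sum a_\zeta T_\zeta$ and $T^{(1)}(x)=E\{T(x,X)Y\}$. The kernel $T$ is symmetric and $E(Y^4|X)\le C$. By Hoeffding's variance formula, the left side of (\ref{var}) is at most
\[
C\left(\|\Omega\|^2+\|T^{(1)}\|^2\right)/n+CE|T(X_1,X_2)|^2/n^2.
\]
We have
\[
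T^{(1)}=\sum_\xi\left\{E(\Omega mA_\xi)-\chi_\xi E(\Omega\,(Aw)A_\xi)\right\}A_{-\xi}/c_\xi.
\]
Bessel's inequality gives $\|T^{(1)}\|\le\|\Omega m\|+\|\Omega\,Aw\|\le C\|\Omega\|$. By orthogonality, $\|\Omega\|^2=\sum|a_\zeta|^2\|\Omega_\zeta\|^2$ and
\[
E|T(X_1,X_2)|^2\le\sum_\zeta|a_\zeta|^2\sum_{|\xi|\le3R}\frac{|E(\Omega_\zeta A_\xi A_{\zeta-\xi})|^2}{c_\xi c_{\zeta-\xi}}.
\]
By H\"older's inequality and Lemma \ref{lem:basic}(i), each ratio is at most $C\|\Omega_\zeta\|^2$. So the ratios with $|\xi|\le3n^{1/d}$ add up to at most $Cn\|\Omega_\zeta\|^2$. Larger $\xi$ occur only in case (\ref{caseA}) with $R=1/k$. There are at most $Ck^{-d}$ of them, and by (\ref{three}) each of their ratios is at most $C$.

The coefficient of $|a_\zeta|^2$ is thus at most $C(h^{-2}/n+k^{-d}/n^2)$ in case (\ref{caseA}), and at most $C(h^{-2}+k^{-2})/n$ in case (\ref{caseB}). In each case this is $CV(h,k)$. $\Box$

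\medskip
\noindent\textbf{Proof of Theorem \ref{thm:1}, upper bounds:}
Choose $h=2^{-j_0}\in[n^{-1/N},2n^{-1/N})$ and $k=h^\rho$. These are admissible in Lemma \ref{lem:est}, because $N>d+2$ and $N>\rho+1$. We have $k^{2s}=h^\beta$ and, by the definition of $N$,
\begin{equation}\label{balance}
h^{-d}V(h,k)=h^{2\beta}\left[h^{-N_0}/n+\min\{(h^{-N_1}/n)^2,\ h^{-N_2}/n\}\right]\le2h^{2\beta}.
\end{equation}
For pointwise loss, let $\hat v(x)$ be the real part of $\sum_\zeta\varphi(h\zeta)\hat g_\zeta A_\zeta(x)$. Its bias is at most $Ch^\beta$ by (\ref{jackson}) and (\ref{bias}). Since $|A_\zeta(x)|\le1$, its variance is at most $Ch^{2\beta}$ by (\ref{var}) and (\ref{balance}).

For integrated loss, the bandwidths vary with the frequency. Put $h_j=2^{-j}$ for $0\le j\le j_0$. Let shell $0$ be $|\zeta|\le1$, and let shell $j\ge1$ be $2^{j-1}<|\zeta|\le2^j$. On shell $j$, compute $\hat g_\zeta$ with bandwidths $(h_j,k_j)$, and let $\hat v$ be the real part of $\sum_{|\zeta|\le1/h}\hat g_\zeta A_\zeta$. The omitted frequencies contribute at most $Ch^2\|g-S_{1/(2h)}g\|_2^2\le Ch^{2\beta+2}$. Since $\varphi(h_j\zeta)=1$ on shell $j$, Lemma \ref{lem:basic}(i), Lemma \ref{lem:est} and Parseval's identity give
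\[
E\|\hat v-v\|^2\le Ch^{2\beta+2}+C\sum_{j=0}^{j_0}h_j^2\left\{k_j^{4s}+h_j^{-d}V(h_j,k_j)\right\}.
\]
If $d\le4$, take $k_j=n^{-1/d}$. Then $k_j^{4s}\le1/n$ and $V(h_j,k_j)\le2h_j^{-2}/n$, so the sum is at most $Ch^{-d}/n\le Ch^{2\beta+2}$.

If $d\ge5$, put $t_j=h/h_j$ and take $k_j=kt_j^{0.55}$, which is at least $h^{\rho+1}\ge1/n$. Then $V(h_j,k_j)\le t_j^{-0.55d}V(h,k)$. By (\ref{balance}), the sum is at most
\[
Ch^{2\beta+2}\sum_j\left(t_j^{2.2s-2}+t_j^{0.45d-2}\right)\le Ch^{2\beta+2},
\]
because both exponents are positive. $\Box$

\medskip
The lower bounds need two more lemmas. The first is a form of the moment matching argument of \cite{wang08} and \cite{shen20}. Let $\nu$ be a bounded random variable whose first $2d-1$ moments are those of $N(0,1)$. Gauss--Hermite quadrature with $d$ nodes provides one. We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{lemma}\label{lem:tv}
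(i) Let $z_1,z_2,\ldots$ be finitely many vectors in $\mathbb R^n$. Let $\nu_l$ be independent copies of $\nu$, and let $e\sim N(0,D)$ be independent of them, with $D\ge I$. The law of $\sum_l\nu_lz_l+e$ is within $C\sum_l|z_l|^{2d}$ of $N(0,D+\sum_lz_lz_l^T)$ in total variation.

(ii) If $\Sigma,\Sigma'\ge I$, then $N(0,\Sigma)$ and $N(0,\Sigma')$ are within $\|\Sigma-\Sigma'\|_F/2$ in total variation.

(iii) If $Z_1,\ldots,Z_n\ge0$ are i.i.d.\ and $nEZ_1^j\le C$ for $1\le j\le d$, then $E(\sum_iZ_i)^d\le C'$.
\end{lemma}
\textbf{Proof:}
For (i), replace the $\nu_l$ by standard normal variables one at a time. Convolution does not increase total variation, and $N(0,D)$ has $N(0,I)$ as a convolution factor. After a rotation, step $l$ therefore costs at most the distance between $|z_l|\nu+e_1$ and $|z_l|e_2+e_1$, where $e_1,e_2$ are independent standard normal variables. Expand the shifted normal density in $L_1$ by Taylor's formula. The terms of order less than $2d$ cancel, and the remainder is at most $C|z_l|^{2d}$.

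For (ii), the two Kullback--Leibler divergences add up to
\[
\tfrac12\mathrm{tr}\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}\le\tfrac12\|\Sigma-\Sigma'\|_F^2,
\]
and Pinsker's inequality applies. For (iii), expand the power and group equal indices. $\Box$

\begin{lemma}\label{lem:mimic}
Let $d\ge3$, and divide $\mathbb T$ into cubes $q$ of side $k\le1$ with centres $y_q$. Let $Q$ be a union of $(h/k)^d$ of them, and let $0\le\psi\le1$ vanish outside $Q$. Fix a smooth real function $w$ supported in $(-1/2,1/2)^d$ with $\int_{\mathbb R^d}|\nabla w|^2=1$. For $q\subset Q$, let $a_q^2$ be the average of $\psi$ over $q$, and put $w_q(y)=a_qk\,w((y-y_q)/k)$ and $Z_q=A(Lw_q)$. Then
\begin{eqnarray}
E|Z_q|^{2j}&\le&Ck^d,\qquad1\le j\le d,\label{mom}\\
\Big\|\sum_qZ_q^2-A\psi\Big\|^2&\le&Ch^dk^2,\label{diag}\\
E\Big\{\sum_qZ_q(X_1)Z_q(X_2)\Big\}^2&\le&Ch^dk^d.\label{offdiag}
\end{eqnarray}
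\end{lemma}
\textbf{Proof:}
By (\ref{ito}), $Z_q=J_q+\mathcal M_q(1)$, where
\[
J_q=w_q(X(0))-w_q(X(1)),\qquad\mathcal M_q(t)=\int_0^t\nabla w_q(X)\cdot dW.
\]
We have $|J_q|\le Ck$ and $P(J_q\ne0)\le Ck^d$. Also $\langle\mathcal M_q\rangle(1)=A|\nabla w_q|^2\le CA1_q$, where $A1_q\le1$ and $EA1_q\le k^d$. The Burkholder--Davis--Gundy inequality gives (\ref{mom}).

By It\^o's formula,
\[
\sum_qZ_q^2-A\psi=A\Big(\sum_q|\nabla w_q|^2-\psi\Big)+2\sum_q\int_0^1\mathcal M_q\,d\mathcal M_q+\sum_qJ_q\{J_q+2\mathcal M_q(1)\}.
\]
The integrand in the first term is bounded, vanishes outside $Q$, and integrates to zero over each cube $q$. By Lemma \ref{lem:basic}(ii), this term has squared norm at most $Ck^2h^d$.

The summands in the second term are orthogonal, because the $w_q$ have disjoint supports. Each has second moment at most $CE\{\langle\mathcal M_q\rangle(1)\}^2\le Ck^{d+2}$, by the Burkholder--Davis--Gundy inequality and Lemma \ref{lem:basic}(iv). There are $(h/k)^d$ of them.

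In the third term, at most two summands are nonzero for any curve. Its squared norm is therefore at most $Ck^2\sum_qE\{J_q^2+\mathcal M_q(1)^2\}\le Ck^2h^d$. This proves (\ref{diag}).

The left side of (\ref{offdiag}) is the squared Frobenius norm of the matrix $(EZ_qZ_{q'})$, which has $(h/k)^d$ rows. Since $c_\xi\le2/\lambda_\xi$, for real $t_q$ we have
\[
\Big\|\sum_qt_qZ_q\Big\|^2\le\Big\|\sum_qt_q\nabla w_q\Big\|_2^2\le k^d\sum_qt_q^2.
\]
So its eigenvalues lie in $[0,k^d]$, and (\ref{offdiag}) follows. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:1}, lower bounds:}
The errors are standard normal and independent of the curves. Choose $h\asymp n^{-1/N}$ with $2\pi/h$ an integer. Divide $\mathbb T$ into cubes $Q_j$ of side $h$ with centres $y_j$, where $y_1$ is the value of the constant curve $x$. Let $\psi$ be smooth and supported in $(-1/2,1/2)^d$, with $\psi(0)=1$. For a binary vector $\omega$ and a small constant $\delta>0$, put
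\[
\psi_j(y)=\psi((y-y_j)/h),\qquad\eta=\delta h^\beta,\qquad g_\omega=2+\eta\sum_j\omega_j\psi_j.
\]
Then $g_\omega\ge1$ and $\|g_\omega\|_{(\beta)}\le M$. We will pair each $g_\omega$ with a prior on admissible $f$, in such a way that the laws of the sample for any two $\omega$ differing in one coordinate are within $1/2$ in total variation.

This suffices. Since $Ag_\omega(x)=2+\eta\omega_1$, Le Cam's two-point bound gives a pointwise mean squared error of at least $c\eta^2$. By Lemma \ref{lem:basic}(iii),
\[
\|Ag_\omega-Ag_{\omega'}\|^2\ge c\eta^2h^{d+2}\sum_j|\omega_j-\omega_j'|.
\]
Given $\hat v$, let $\hat\omega$ minimize $\|\hat v-Ag_\omega\|$, so that $\|\hat v-Ag_\omega\|\ge\|Ag_{\hat\omega}-Ag_\omega\|/2$. By Assouad's lemma \citep[Chapter 2]{tsybakov09}, there is an $\omega$ for which $\hat\omega$ is wrong in at least a quarter of the coordinates on average. So the integrated mean squared error is at least $c\eta^2h^2$. These are the two claimed bounds.

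Suppose first that $N=N_0$. Take $f=0$ and choose $\psi$ with $\int\psi=0$. Given the curves, the responses are centred normal with covariance matrix $\Sigma_\omega=\mathrm{diag}(Ag_\omega(X_i))$. If $\omega$ and $\omega'$ differ only in coordinate $j$, Lemma \ref{lem:basic}(ii) gives
\[
E\|\Sigma_\omega-\Sigma_{\omega'}\|_F^2=n\eta^2\|A\psi_j\|^2\le C\delta^2nh^{N_0}\le C\delta^2.
\]
Lemma \ref{lem:tv}(ii) completes this case.

Suppose now that $N>N_0$, so that $N=\min(N_1,N_2)$. The inequality $N_1>N_0$ reads $d\rho>2\beta+d+4$. It implies $\rho>1$, $d>4s\ge4$ and $d\rho>N_1\ge N$. Choose $k\asymp h^\rho$ with $h/k$ an integer. Then $nk^d\le C$ and $\eta\asymp\delta k^{2s}$. Take $0\le\psi\le1$, apply Lemma \ref{lem:mimic} to each pair $(Q_j,\psi_j)$, and set
\[
f=\sqrt\eta\sum_{j:\,\omega_j=0}\ \sum_{q\subset Q_j}\nu_qLw_q,
\]
with independent copies $\nu_q$ of $\nu$. The summands are rescaled smooth bumps in disjoint cubes, so $\|f\|_{(\alpha)}\le C\sqrt\eta\,k^{-1-\alpha}\le C\sqrt\delta\le M$.

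Let $z_q=(Z_q(X_1),\ldots,Z_q(X_n))^T$ and
\[
\Sigma_\omega=\mathrm{diag}(Ag_\omega(X_i))+\eta\sum_{j:\,\omega_j=0}\ \sum_{q\subset Q_j}z_qz_q^T.
\]
By (\ref{mom}) and Lemma \ref{lem:tv}(iii), $E|z_q|^{2d}\le C$. By Lemma \ref{lem:tv}(i), the expected distance between $N(0,\Sigma_\omega)$ and the law of the responses given the curves is at most $Ck^{-d}\eta^d\le Ck^d$, which tends to zero.

If $\omega$ and $\omega'$ differ only in coordinate $j$, then up to sign
\[
\Sigma_\omega-\Sigma_{\omega'}=\eta\Big\{\sum_{q\subset Q_j}z_qz_q^T-\mathrm{diag}(A\psi_j(X_i))\Big\}.
\]
Using (\ref{diag}) on the diagonal and (\ref{offdiag}) off it,
\begin{equation}\label{frob}
E\|\Sigma_\omega-\Sigma_{\omega'}\|_F^2\le C\eta^2h^d(nk^2+n^2k^d).
\end{equation}
This is at most $C\delta^2(nh^{N_2}+n^2h^{2N_1})\le C\delta^2$. By Lemma \ref{lem:tv}(ii), the two laws of the sample are within $C\delta+o(1)$, which is at most $1/2$ for small $\delta$. $\Box$

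\medskip
\noindent\textbf{Proof of Corollary \ref{cor:1}:}
The inequality $N_1>N_0$ is equivalent to $s<d\beta/(4\beta+2d+8)$. It implies $\rho>1$, and hence $N_2>N_0$. The inequality $N_2<N_1$ is equivalent to $s<(d-4)\beta/(4\beta+2d)$, and this threshold is below the first. The first threshold is less than $\min(d/4,\beta/2)$, while $s\ge1$.

It remains to check that a known mean gives $N_0$. The first lower bound construction, with $h\asymp n^{-1/N_0}$, has $f=0$. For the upper bound, subtract the mean and apply Theorem \ref{thm:1} with $\alpha$ large. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:2}:}
Note that $\gamma=\min[1/2,\max\{4s/(4s+d),\,s/(2s+1)\}]$. Apply Lemma \ref{lem:est} with $h=1$ and $k=n^{-\gamma/(2s)}$. The real part of $\hat g_0$ has mean squared error at most
\[
C\left\{k^{4s}+1/n+\min(k^{-d}/n^2,\ k^{-2}/n)\right\}\le Cn^{-2\gamma}.
\]

The lower bound $cn^{-1/2}$ follows from Lemma \ref{lem:tv}(ii), with $f=0$ and variances $1$ and $1+n^{-1/2}$. If $\gamma<1/2$, then $d>4s$. Take $k\asymp n^{-\gamma/(2s)}$ with $2\pi/k$ an integer, and $\eta=\delta k^{2s}$. Since $\gamma\ge4s/(4s+d)$, we have $nk^d\le C$. Use Lemma \ref{lem:mimic} with $Q=\mathbb T$, $h=2\pi$ and $\psi=1$, and compare
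\[
\sigma^2=2+\eta,\ f=0\qquad\mbox{with}\qquad\sigma^2=2,\ f=\sqrt\eta\sum_q\nu_qLw_q.
\]
Admissibility of $f$ and the normal approximation hold as before. The right side of (\ref{frob}) is at most $C\delta^2(nk^{4s+2}+n^2k^{4s+d})\le C\delta^2$. The two-point bound gives a root mean squared error of at least $c\eta$. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:3}:}
For the upper bound, take an integer $R\asymp n^{2/(d+6)}$ and divide $[0,1]$ into $R^2$ equal intervals $I$. Let $\mathcal V$ be the span of the functionals $\int_Ie_\xi(X(t))dt$ with $|\xi|\le R$. It has dimension at most $CR^{d+2}$ and a real orthonormal basis $(Z_l)$.

The mean is the orthogonal sum over $\xi$ of $\int a_\xi(t)e_\xi(X(t))dt$, where $a_\xi(t)=[f(t,\cdot)]_\xi$ and $\sum_\xi\int|a_\xi|^2\le M^2$. For $\lambda=\lambda_\xi>0$, the Fourier transform of $e^{-\lambda|t|}$ at $z$ is $2\lambda/(\lambda^2+z^2)\le\min(2/\lambda,\,2\lambda/z^2)$. Hence
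\[
\Big\|\int a(t)e_\xi(X(t))dt\Big\|^2\le\frac2\lambda\int|a|^2.
\]
If $a$ has mean zero on each $I$, its primitive vanishes at $0$ and $1$ and has $L_2$ norm at most $R^{-2}(\int|a|^2)^{1/2}$. The left side is then also at most $2\lambda R^{-4}\int|a|^2$, and this holds for $\xi=0$ as well. Use the first bound for $|\xi|>R$. For $|\xi|\le R$, use the second after subtracting from $a_\xi$ its averages over the intervals. The squared distance from $m$ to $\mathcal V$ is thus at most $CR^{-2}$.

This squared distance is the bias of
\[
\hat\sigma^2=\frac1n\sum_iY_i^2-\frac1{n(n-1)}\sum_{i\ne j}Y_iY_j\sum_lZ_l(X_i)Z_l(X_j).
\]
By Hoeffding's formula, the variance is at most $C(1/n+R^{d+2}/n^2)$. So the mean squared error is at most $C(n^{-1}+n^{-8/(d+6)})$.

The lower bound $cn^{-1/2}$ holds as in Theorem \ref{thm:2}. Now let $d\ge3$, and choose
\[
k\asymp(\log n/n)^{2/(d+6)},\qquad\tau\asymp k^2/\log n,\qquad\tau\le k^2/(32\log n),
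\]
with $2\pi/k$ and $1/\tau$ integers. Then $n^2\tau^2k^{d+2}\le C$, and $\tau$ has the order of the claimed lower bound. Divide $[0,1]$ into intervals $I$ of length $\tau$, and $\mathbb T$ into half-open cubes $q$ of side $k$. Call a curve \emph{slow} if each of its coordinates oscillates by less than $k$ on each $I$. By the reflection principle, all $n$ curves are slow except on an event of probability at most $Cn\tau^{-1}\exp\{-k^2/(8\tau)\}=o(1)$.

Write $q\sim q'$ if the two cubes are distinct and their closures meet, so that each cube has $3^d-1$ neighbours. Put $Z_{I,q}=\int_I1_q(X(t))dt$. With independent copies of $\nu$ as coefficients, compare
\begin{eqnarray*}
\sigma^2=1,&&m=\delta\sum_I\ \sum_{\{q,q'\}:\,q\sim q'}\nu_{I,\{q,q'\}}(Z_{I,q}+Z_{I,q'}),\\
\sigma^2=1+\delta^2\tau,&&m=\delta\sqrt{3^d-2}\,\sum_I\sum_q\nu_{I,q}Z_{I,q}.
\end{eqnarray*}
Both integrands are bounded by $C\delta\le M$.

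We have $0\le Z_{I,q}^2/\tau\le Z_{I,q}\le1$ and $nEZ_{I,q}\le n\tau k^d\le C$. Apply Lemma \ref{lem:tv}(iii) to $Z_{I,q}^2/\tau$, and then Lemma \ref{lem:tv}(i). Under either prior, the law of the responses given the curves can be replaced by the centred normal law with the same covariance matrix. The expected cost is at most $C\tau^{-1}k^{-d}\tau^d\le Ck^{d-2}=o(1)$.

The difference between the two covariance matrices has entries
\[
\delta^2\sum_I\ \sum_{(q,q'):\,q=q'\ \mathrm{or}\ q\sim q'}Z_{I,q}(X_i)Z_{I,q'}(X_j)-\delta^2\tau1\{i=j\}.
\]
Suppose that all curves are slow. Any two positions of one curve during one interval then lie in equal or neighbouring cubes. So for $i=j$ the double sum equals $\sum_I\tau^2=\tau$, and the diagonal entries vanish. For $i\ne j$, the entry lies between $0$ and
\[
\delta^2\tau\int_0^11\{X_i(t)-X_j(t)\in[-3k,3k]^d\ \mathrm{modulo}\ 2\pi\}\,dt.
\]
The difference $X_i-X_j$ is a stationary Brownian motion on $\mathbb T$ run at double speed. By the proof of Lemma \ref{lem:basic}(iv), the integral has second moment at most $Ck^{d+2}$. On the event that all curves are slow, the squared Frobenius norm of the difference therefore has expectation at most $C\delta^4n^2\tau^2k^{d+2}\le C\delta^4$. By Lemma \ref{lem:tv}(ii), the two laws of the sample are within $C\delta^2+o(1)\le1/2$. The two-point bound gives a root mean squared error of at least $c\tau$. $\Box$

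\end{document}
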